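\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\real}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\KL}{\mathrm{KL}}

\newtheorem{fact}{Fact}
\newtheorem{pathology}{Pathology}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{When Natural Policy Gradient Works for\\ Weakly Communicating Average-Reward MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Natural policy gradient (NPG) converges to the optimal value of every finite discounted MDP, whatever its constant step size. Under the average-reward criterion, existing guarantees either require every policy to have a single recurrent class or clip the action probabilities away from zero. We determine whether the unmodified algorithm converges on weakly communicating MDPs. For every constant step size, it converges linearly to the optimal gain unless two disjoint recurrent classes have the same suboptimal gain, and hence for almost every reward function. With a small enough step size, it converges linearly for every reward function. The exception cannot be removed: for every step size, we construct a communicating MDP on which exact NPG, started from the uniform policy, converges to a suboptimal gain. Two observations drive the convergence proof: (i) the recurrent classes of a limit policy never have gain below the limit of the gains, and (ii) consequently, the mass of the transient visitation measure of an iterate is controlled by that iterate's own bias.
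\end{abstract}

\section{Introduction}

Natural policy gradient \citep{kakade2001} is the basic model of the policy optimization methods used in reinforcement learning. For Markov decision processes (MDPs) with discounting, its convergence needs no structural assumption. With exact values and any constant step size, the value of the iterates tends to the optimum \citep{agarwal2021,xiao2022}.

The average-reward criterion, for which the method was first proposed, is less well understood. The analyses of NPG assume that \emph{every} policy induces an ergodic or unichain Markov chain. This already fails if the agent can stand still in two different states. For the standard larger class of weakly communicating MDPs, the available guarantees concern a modified algorithm that keeps all action probabilities above some $\alpha>0$, and that converges to the best policy obeying this constraint \citep{leeryu2026,leeryuaggarwal2026}. These works leave open whether NPG itself converges to the optimal gain.

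\paragraph{Contribution.}
We settle this question for tabular NPG with exact values. In general the answer is no: for every step size, there is a communicating MDP with rewards in $[0,1]$ on which NPG fails from the uniform policy (Theorem~\ref{thm:counter}). However, failure requires an exact tie between the gains of two disjoint recurrent classes. Without such a tie, NPG converges linearly from every positive policy and for every constant step size (Theorem~\ref{thm:main}). With or without ties, it converges linearly for all small step sizes (Theorem~\ref{thm:small}). These results also remove the clipping from the multichain algorithm of \citet{leeryu2026}. Our starting point is the recurrent-transient analysis that \citet{leeryu2025} developed for total-reward MDPs. We carry it from the positive policies, where the classification of states is fixed, to the boundary policies that NPG can approach.

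\subsection{Related works}

\paragraph{Average-reward policy optimization.}
\citet{evendar2009} analyzed the NPG update as an online algorithm under uniform mixing. \citet{murthy2023} proved an $O(1/k)$ rate when all policies are irreducible, and \citet{li2022} treated mixing unichain MDPs. \citet{arda2026} obtained sharp linear rates with growing step sizes in ergodic MDPs, in terms of a ratio of stationary distributions, and discussed the unichain case. \citet{grosof2024} bounded the bias along the iterates in countable queueing models under drift and connectivity conditions. The closest works are \citet{leeryu2026} and \citet{leeryuaggarwal2026}, which study $\alpha$-clipped policy mirror ascent in multichain and weakly communicating MDPs. With a constant step size, their rate is $O(1/k)$ toward the best clipped policy, with constants depending on $\alpha$. Unlike us, they also treat sampling.

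\paragraph{Sources of the techniques.}
The invariance of the classification of states, the transient visitation measure, and the form of Lemma~\ref{lem:pdl} come from \citet{leeryu2025}. Turning an average-reward problem into a total-reward problem by stopping at a recurrent state is classical \citep{bertsekas1998}, as is proving improvement first for the gain and then for the bias \citep{howard1960}. Lemma~\ref{lem:identity} is the usual telescoping identity for NPG \citep{evendar2009,agarwal2021}. It is normally applied to an optimal comparator, whereas we rely mostly on \emph{suboptimal} ones. Gap-dependent exponential rates are known for discounted NPG \citep{khodadadian2021} and for related continuous-time flows \citep{mullercayci2024,muller2024}. The counterexample uses two standard methods from dynamical systems, those of Lyapunov--Schmidt and Lyapunov--Perron.

\section{Weakly communicating average-reward MDPs}\label{sec:setup}

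We recall the definitions we need and refer to \citet[Chapters 8 and 9]{puterman1994} for background.

\paragraph{Markov decision processes.}
An MDP has a finite state space $\cS$, finite action sets $\cA_s$, transition probabilities $P(s'\mid s,a)$, and rewards $r(s,a)\in[0,1]$. We write $PV(s,a)=\sum_{s'}P(s'\mid s,a)V(s')$. A stationary policy $\pi$ induces a transition matrix $P^\pi$ and a reward vector $r^\pi$. Let $\Pi_+$ be the set of \emph{positive} policies, those with $\pi(a\mid s)>0$ for all $s,a$.

\begin{fact}[{\citealp[Proposition 1]{leeryu2025}}]\label{fact:inv}
All $\pi\in\Pi_+$ have the same recurrent classes and the same transient states.
\end{fact}

These recurrent classes are closed under all actions. The MDP is \emph{weakly communicating} if there is only one, $\cR$, and the other states are transient under every policy. It is \emph{communicating} if $\cR=\cS$. In a weakly communicating MDP, the optimal gain, the gain of a positive policy, and the NPG update on $\cR$ all depend only on the restriction to $\cR$. We therefore discard the other states and assume $\cR=\cS$, except in Section~\ref{sec:multi}.

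Each $\pi\in\Pi_+$ then has a stationary distribution $d^\pi>0$ and a \emph{gain} $J^\pi=\sum_s d^\pi(s)r^\pi(s)$. Its \emph{bias} $V^\pi$ solves the Bellman equation $J^\pi+V^\pi=r^\pi+P^\pi V^\pi$, which determines $J^\pi$ and determines $V^\pi$ up to a constant. The \emph{advantage} is
\[
A^\pi(s,a)=r(s,a)-J^\pi+PV^\pi(s,a)-V^\pi(s),
\]
and the Bellman equation says that $\sum_a\pi(a\mid s)A^\pi(s,a)=0$ for all $s$.

\paragraph{Flows and cycles.}
A \emph{flow} is a probability distribution $\nu$ on state-action pairs whose marginal $\nu(s)=\sum_a\nu(s,a)$ satisfies $\nu(s')=\sum_{s,a}\nu(s,a)P(s'\mid s,a)$ for all $s'$. Its gain is $J(\nu)=\langle\nu,r\rangle$. Since $\langle\nu,PV\rangle=\sum_s\nu(s)V(s)$, every flow satisfies
\begin{equation}\label{eq:flowadv}
\langle\nu,A^\pi\rangle=J(\nu)-J^\pi\qquad(\pi\in\Pi_+).
\end{equation}
A flow is \emph{stationary for $\pi$} if $\nu(s,a)=\nu(s)\pi(a\mid s)$. Each recurrent class of $\pi$ carries exactly one such flow, whose gain we call the gain of the class. All other stationary flows are mixtures of these. A \emph{cycle} is the flow of a recurrent class of a deterministic policy. The next fact is standard, and we recall its proof in Appendix~\ref{app:theory}.

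\begin{fact}\label{fact:dec}
Every flow is a convex combination of cycles.
\end{fact}

Let $\Gamma$ be the finite set of gains of cycles. The optimal gain is $J^\star=\max\Gamma$. If $|\Gamma|=1$, every policy is optimal. So we assume $|\Gamma|\ge2$ and let $\Delta>0$ be the difference between the two largest elements of $\Gamma$.

\begin{definition}
A number $c$ is \emph{tied} if two cycles with disjoint sets of states both have gain $c$.
\end{definition}

\begin{assumption}[No suboptimal tie]\label{as:tie}
No number below $J^\star$ is tied.
\end{assumption}

A unichain MDP has no two disjoint cycles, so it satisfies Assumption~\ref{as:tie} for every reward. For any $P$, the assumption holds outside the finitely many hyperplanes $\langle\nu-\nu',r\rangle=0$ given by disjoint cycles $\nu,\nu'$. It therefore holds for almost every reward.

\paragraph{Natural policy gradient.}
With softmax parametrization, $\pi_0\in\Pi_+$, and step sizes $\eta_k>0$, NPG is the iteration
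\begin{equation}\label{eq:npg}
\pi_{k+1}(a\mid s)=\pi_k(a\mid s)\exp\big(\eta_kA_k(s,a)-\lambda_k(s)\big),
\end{equation}
where $\lambda_k(s)$ is the normalizing constant. We abbreviate $A^{\pi_k},V^{\pi_k},J^{\pi_k},d^{\pi_k}$ to $A_k,V_k,J_k,d_k$, and set
\[
\mu_k(s,a)=d_k(s)\pi_k(a\mid s),\qquad \tau_k=\eta_0+\dots+\eta_{k-1}.
\]
The step sizes are \emph{admissible} if $\tau_k\to\infty$ and $\sup_{k\ge1}\tau_{k+1}/\tau_k<\infty$. This includes constant steps, $\eta_k=(k+1)^{-q}$ with $q\le1$, and geometrically increasing steps.

\section{Troubles with weakly communicating MDPs}\label{sec:troubles}

Two phenomena separate this setting from the discounted and ergodic ones.

\begin{pathology}\label{path:one}
Over $\Pi_+$, the advantages may be unbounded, and the stationary probability of an optimal state may be arbitrarily small.
\end{pathology}

Take two states $x,y$, each with actions \emph{stay} and \emph{switch}. Staying at $x$ pays $1$, and everything else pays $0$. If the switching probabilities are $p$ at $x$ and $q$ at $y$, then
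\[
d^\pi(x)=\frac{q}{p+q},\qquad J^\pi=\frac{(1-p)q}{p+q},\qquad V^\pi(x)-V^\pi(y)=\frac{1-p}{p+q}.
\]
Regret arguments need bounded advantages, and mirror descent arguments need bounded ratios of stationary distributions. Neither is available here. Moreover, $J^\pi$ has no limit at $p=q=0$, so one cannot simply pass to a limit policy. Section~\ref{sec:theory} addresses this.

\begin{pathology}\label{path:two}
Exact NPG with a constant step size may converge to a suboptimal gain.
\end{pathology}

A state with a profitable self-loop may also have two exits whose values keep trading places. NPG then moves probability to whichever exit was better in the last step, and the self-loop dies out. Section~\ref{sec:counter} shows that NPG can sustain such an oscillation forever in a fixed MDP, although its gain increases monotonically.

\section{Recurrent-transient theory of limit policies}\label{sec:theory}

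A \emph{limit policy} is a subsequential limit of $(\pi_k)$. It may lie on the boundary, where Fact~\ref{fact:inv} does not apply. We describe its recurrent classes and deduce a bound on the transient visitation measures of the iterates. Proofs are in Appendix~\ref{app:theory}.

\subsection{Elimination of inferior cycles}

Define the local and global improvements
\[
u_k(s)=\sum_a\pi_{k+1}(a\mid s)A_k(s,a),\qquad \epsilon_k=J_{k+1}-J_k.
\]

\begin{lemma}\label{lem:step}
For all $k$ and $s$,
\[
0\le\lambda_k(s)\le\eta_ku_k(s),\qquad
\|\pi_{k+1}(\cdot\mid s)-\pi_k(\cdot\mid s)\|_1^2\le\eta_ku_k(s),\qquad
\epsilon_k=\sum_{s'}d_{k+1}(s')u_k(s').
\]
\end{lemma}

Thus $J_k$ increases to a limit $J_\infty\le J^\star$, and $\sum_k\epsilon_k\le1$.

\begin{lemma}\label{lem:identity}
For every flow $\nu$ and all $k\ge l$,
\[
\Big\langle\nu,\log\frac{\pi_k}{\pi_l}\Big\rangle
=\sum_{n=l}^{k-1}\Big(\eta_n\big(J(\nu)-J_n\big)-\sum_s\nu(s)\lambda_n(s)\Big)
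\le\sum_{n=l}^{k-1}\eta_n\big(J(\nu)-J_n\big).
\]
\end{lemma}

Applying this identity to an optimal flow requires an upper bound on $\lambda_n$, which Pathology~\ref{path:one} denies us. For a flow that is worse than the current policy, the sign of $\lambda_n$ is enough.

\begin{prop}\label{prop:level}
Let $c<c'$ be consecutive elements of $\Gamma$. If $J_l>c$, then
\[
c'-J_k\le\exp\big(-(J_l-c)(\tau_k-\tau_l)\big)\qquad\text{for all }k\ge l.
\]
If $\tau_k\to\infty$, then $J_\infty\in\Gamma$ and $J_\infty-J_k=O(e^{-b\tau_k})$ for some $b>0$.
\end{prop}

So NPG always converges quickly to the gain of \emph{some} cycle. It remains to decide which one.

\subsection{Classification of states under limit policies}

Fix $\Delta'>0$ such that $\Gamma$ contains no point of $(J_\infty,J_\infty+\Delta')$.

\begin{prop}\label{prop:class}
Suppose $\tau_k\to\infty$ and $J_\infty$ is not tied. Every limit policy $\bar\pi$ has exactly one recurrent class $R(\bar\pi)$ of gain $J_\infty$, and its other recurrent classes have gain at least $J_\infty+\Delta'$. Along any subsequence on which $\pi_k\to\bar\pi$, the flows $\mu_k$ converge to the flow of $\bar\pi$ on $R(\bar\pi)$.
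\end{prop}

The class $R(\bar\pi)$ could depend on $\bar\pi$. The next lemma gives a state common to all of them.

\begin{lemma}\label{lem:anchor}
If the step sizes are admissible and $J_\infty$ is not tied, there is a state $\bar s$ with $\liminf_kd_k(\bar s)>0$. In particular, $\bar s\in R(\bar\pi)$ for every limit policy $\bar\pi$.
\end{lemma}

\subsection{Transient visitation measure}

Make $\bar s$ absorbing. Under every positive policy, the transient states are then exactly $\cS\setminus\{\bar s\}$. Let $T^\pi$ be the restriction of $P^\pi$ to these states, so that $(I-T^\pi)^{-1}=\sum_{n\ge0}(T^\pi)^n$. Following \citet{leeryu2025}, define the \emph{transient visitation measure} and its mass by
\[
\delta_s^\pi(s')=(I-T^\pi)^{-1}(s,s'),\qquad \ell_k(s)=\sum_{s'\ne\bar s}\delta_s^{\pi_k}(s')\qquad(s,s'\ne\bar s).
\]
With the normalization $V_k(\bar s)=0$, the bias is a total reward:
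\begin{equation}\label{eq:bias}
V_k(s)=\sum_{s'\ne\bar s}\delta_s^{\pi_k}(s')\big(r^{\pi_k}(s')-J_k\big).
\end{equation}

\begin{lemma}[Transient performance difference]\label{lem:pdl}
For $s\ne\bar s$,
\[
V_{k+1}(s)-V_k(s)=\sum_{s'\ne\bar s}\delta_s^{\pi_{k+1}}(s')\big(u_k(s')-\epsilon_k\big)\ge u_k(s)-\epsilon_k\ell_{k+1}(s).
\]
\end{lemma}

In a total-reward MDP the term $\epsilon_k\ell_{k+1}(s)$ is absent, and the values increase. Here it is present, and we have no a priori bound on $\ell_k$. However, by Proposition~\ref{prop:class}, a long excursion from $\bar s$ must be spent in classes that pay more than $J_\infty$. A large mass therefore forces a large bias.

\begin{lemma}[The bias bounds the transient mass]\label{lem:mass}
Under the hypotheses of Lemma~\ref{lem:anchor}, there is a constant $C$ such that
\[
\ell_k(s)\le\frac{2}{\Delta'}\big(V_k(s)+C\big)\qquad\text{for all $k$ and all }s\ne\bar s.
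\]
\end{lemma}

Since $\sum_k\epsilon_k<\infty$, the last two lemmas make $V_k+C$ increasing up to a convergent product. This takes the place of monotonicity in the next section.

\section{Convergence of natural policy gradient}\label{sec:conv}

We now state the positive results. Their proofs are in Appendix~\ref{app:conv}.

\subsection{Linear convergence with arbitrary step size}

\begin{theorem}\label{thm:main}
Consider a weakly communicating MDP, any $\pi_0\in\Pi_+$, and admissible step sizes. Then $J_\infty=J^\star$ or $J_\infty$ is tied. In particular, under Assumption~\ref{as:tie},
\[
J^\star-J_k=O(e^{-b\tau_k})\qquad\text{for every }b<\Delta.
\]
\end{theorem}

The rate is linear for constant steps and superlinear for geometrically increasing steps. A single state with two actions shows that no exponent above $\Delta$ holds in general. The implied constant depends on the instance and the step sizes, and Corollary~\ref{cor:norate} shows that it cannot be uniform in the reward.

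Ties can be removed without knowing where they are.

\begin{corollary}\label{cor:perturb}
Consider any weakly communicating MDP and $0<\varepsilon<\Delta$. Draw $\zeta(s)$ independently and uniformly from $[0,\varepsilon]$, and run NPG with admissible step sizes on the reward $r(s,a)+\zeta(s)$. Almost surely, the gain of $\pi_k$ for the original reward converges to $J^\star$.
\end{corollary}

\subsection{Linear convergence with small step size}

Small steps make Assumption~\ref{as:tie} unnecessary. Let $\pi_{\min}=\min_{s,a}\pi_0(a\mid s)$ and $\sigma_k=\max_{s,a,a'}|A_k(s,a)-A_k(s,a')|$.

\begin{theorem}\label{thm:small}
Consider any weakly communicating MDP and any $\pi_0\in\Pi_+$.
\begin{enumerate}
\item[(a)] There is $\bar\eta>0$ such that every constant step size $\eta\le\bar\eta$ gives
\[
J^\star-J_k\le\frac{5}{\pi_{\min}}\,e^{-\eta\Delta k/2}\qquad\text{for all }k\ge0.
\]
\item[(b)] The adaptive step size $\eta_k=1/\big((1+\sigma_k^2)\sqrt{1+\tau_k}\big)$ gives $J_k\to J^\star$.
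\end{enumerate}
\end{theorem}

The threshold $\bar\eta$ depends on the instance and may be very small. The rule in (b) uses only quantities that the algorithm already computes.

\subsection{Multichain MDPs}\label{sec:multi}

Now let the MDP be arbitrary, with recurrent classes $\cR_1,\dots,\cR_m$ and transient set $\cT$ as in Fact~\ref{fact:inv}. The gain $J^\pi(s)$ depends on the initial state, and each $\cR_i$ is a communicating MDP. Apply \eqref{eq:npg} on each $\cR_i$. On $\cT$, apply it with $A_k(s,a)$ replaced by $PJ^{\pi_k}(s,a)-J^{\pi_k}(s)$. This is the KL version of the algorithm of \citet{leeryu2026} with $\alpha=0$.

\begin{corollary}\label{cor:multi}
Let $\pi_0\in\Pi_+$. Suppose that the step sizes are admissible and each $\cR_i$ satisfies Assumption~\ref{as:tie}, or that the step size is a sufficiently small constant. Then $J^{\pi_k}(s)\to\sup_{\pi\in\Pi_+}J^\pi(s)$ for every $s$.
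\end{corollary}

No sequence of positive policies can do better than this limit.

\section{Non-convergence of natural policy gradient}\label{sec:counter}

We finally show that the second alternative in Theorem~\ref{thm:main} can occur below $J^\star$.

\begin{theorem}\label{thm:counter}
For every $\eta>0$, there is a communicating MDP with rewards in $[0,1]$ on which NPG with constant step size $\eta$, started from the uniform policy, satisfies $J_\infty<J^\star$.
\end{theorem}

Appendix~\ref{app:counter} gives the proof. Before its rewards are rescaled, the MDP has a ring of states $x_0,\dots,x_{N-1}$, each with a self-loop of reward $0$. Moving around the ring is costly, so its probability tends to zero and $J_k\to0$. The biases, however, are determined by the \emph{ratios} of these vanishing probabilities. After a change of scale, the ratios follow an autonomous dynamical system. Some moves take one step and others take two, and the two kinds respond to the bias with different phases. This lets a wave of period $4$ travel around the ring. One further state has a self-loop of positive reward and exits to $x_0$ and $x_1$. The wave suppresses this self-loop as described in Section~\ref{sec:troubles}.

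The example is finely tuned, as Theorem~\ref{thm:main} says it must be. It still has a consequence for generic rewards.

\begin{corollary}\label{cor:norate}
Fix the transition probabilities, step size, and initial policy of Theorem~\ref{thm:counter}. There is $c>0$ such that, for every $k$, some reward in $[0,1]$ satisfying Assumption~\ref{as:tie} has $J^\star-J_k\ge c$.
\end{corollary}

Hence the reward-independent $O(1/k)$ bounds of the discounted and ergodic settings have no analogue here, at any rate.

\section{Conclusion}

Natural policy gradient needs neither ergodicity nor clipping to solve a weakly communicating average-reward MDP, provided that the rewards have no suboptimal tie or the step size is small. When both conditions are dropped, it can fail. The convergence proof classifies the recurrent classes of limit policies and uses that classification to bound the transient visitation measure by the bias.

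Our results assume exact values, and extending them to sampled values is a natural next step. We also do not know whether a randomly chosen initial policy avoids failure almost surely when ties are present.

\appendix

\section{Omitted proofs in Sections~\ref{sec:setup} and~\ref{sec:theory}}\label{app:theory}

\subsection{Proof of Fact~\ref{fact:dec}}
\begin{proof}
Let $\nu$ be a flow. An action with $\nu(s,a)>0$ leads only to states with $\nu(s')>0$. Choose one such action at each state with $\nu(s)>0$. These states are closed under the chosen actions, so they contain a recurrent class. Its flow is a cycle supported inside the support of $\nu$. Subtract the largest multiple of this cycle that keeps $\nu$ nonnegative. The remainder is zero or a multiple of a flow with smaller support, and we conclude by induction.
\end{proof}

\subsection{Proofs of Lemmas~\ref{lem:step} and~\ref{lem:identity}}
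\begin{proof}
By \eqref{eq:npg}, $\log(\pi_{k+1}/\pi_k)=\eta_kA_k-\lambda_k$. At a fixed state $s$, averaging over $\pi_k(\cdot\mid s)$ and over $\pi_{k+1}(\cdot\mid s)$ gives
\[
\lambda_k(s)=\KL\big(\pi_k(\cdot\mid s),\pi_{k+1}(\cdot\mid s)\big),\qquad
\eta_ku_k(s)-\lambda_k(s)=\KL\big(\pi_{k+1}(\cdot\mid s),\pi_k(\cdot\mid s)\big).
\]
By Pinsker's inequality, each divergence is at least $\frac12\|\pi_{k+1}(\cdot\mid s)-\pi_k(\cdot\mid s)\|_1^2$. This proves the first two claims of Lemma~\ref{lem:step}. The third is \eqref{eq:flowadv} with $\nu=\mu_{k+1}$. For Lemma~\ref{lem:identity}, average the same identity over $\nu$, use \eqref{eq:flowadv}, and sum over the iterations.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:level}}
\begin{proof}
Decompose $\mu_k$ into cycles, and let $w$ be the total weight of those with gain at most $c$. The others have gain at least $c'$, so $J_k\ge(1-w)c'\ge c'-w$. If $w=0$, we are done. Otherwise let $\nu$ be the normalized mixture of the former cycles, so that $J(\nu)\le c$ and $w\nu\le\mu_k$. Summing over the support of $\nu$,
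\[
\log w\le\Big\langle\nu,\log\frac{\mu_k}{\nu}\Big\rangle
=\Big\langle\nu,\log\frac{\pi_k}{\pi_l}\Big\rangle+\sum_{s,a}\nu(s,a)\log\frac{d_k(s)\pi_l(a\mid s)}{\nu(s,a)}.
\]
The last sum is minus a KL divergence. By Lemma~\ref{lem:identity} and the monotonicity of $J_n$, the first term is at most $-(J_l-c)(\tau_k-\tau_l)$. This proves the inequality.

Now let $\tau_k\to\infty$. If $J_\infty=\min\Gamma$, then $J_k=J_\infty$ for all $k$. Otherwise $c<J_\infty\le c'$ for some consecutive $c,c'\in\Gamma$. Taking $l$ with $J_l>c$ gives $J_\infty=c'$ and the stated rate.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:class}}
\begin{proof}
Let $\pi_k\to\bar\pi$ along a subsequence. Call a cycle \emph{available} if $\bar\pi$ gives positive probability to all of its actions. If $J(\nu)<J_\infty$, Lemma~\ref{lem:identity} gives $\langle\nu,\log\pi_k\rangle\to-\infty$. Hence every available cycle has gain at least $J_\infty$. By Fact~\ref{fact:dec}, the flow of each recurrent class of $\bar\pi$ is a mixture of available cycles inside that class.

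Let $\bar\mu$ be any limit point of $\mu_k$ along the subsequence. It is a stationary flow for $\bar\pi$ with gain $J_\infty$. Therefore every class charged by $\bar\mu$ contains an available cycle of gain exactly $J_\infty$. Distinct classes are disjoint and $J_\infty$ is not tied, so only one class contains such a cycle. Call it $R(\bar\pi)$. Then $\bar\mu$ is the flow of this class, which thus has gain $J_\infty$. In any other class, all available cycles have gain at least $J_\infty+\Delta'$. Since $\bar\mu$ was an arbitrary limit point, the last claim follows as well.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:anchor}}
\begin{proof}
Lemma~\ref{lem:step} gives
\begin{equation}\label{eq:move}
d_{k+1}(s)\,\|\pi_{k+1}(\cdot\mid s)-\pi_k(\cdot\mid s)\|_1^2\le\eta_k\epsilon_k.
\end{equation}
We first show that $\sum_k\sqrt{\eta_k\epsilon_k}<\infty$. Let $g_k=J_\infty-J_k$, so that $\epsilon_k=g_k-g_{k+1}$. Terms with $g_k=0$ vanish. For the others,
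\[
\sqrt{\eta_k\epsilon_k}\le\frac{\eta_k\sqrt{g_k}}2+\frac{g_k-g_{k+1}}{2\sqrt{g_k}}
\le\frac{\eta_k\sqrt{g_k}}2+\sqrt{g_k}-\sqrt{g_{k+1}}.
\]
The differences telescope, and $\sqrt{g_k}=O(e^{-b\tau_k/2})$ by Proposition~\ref{prop:level}. With $B=\sup_{k\ge1}\tau_{k+1}/\tau_k$, we have $\eta_ke^{-b\tau_k/2}\le\int_{\tau_k}^{\tau_{k+1}}e^{-bt/(2B)}\,dt$ for $k\ge1$. So the series converges.

Take a subsequence $\pi_{k_n}\to\bar\pi$. Let $R=R(\bar\pi)$, let $\bar\mu$ be its flow, and let $\theta=\frac12\min_{s\in R}\bar\mu(s)>0$. We claim that $\min_Rd_k\ge\theta$ for all large $k$.

Suppose not, and let $l_n$ be the first index $l\ge k_n$ with $\min_Rd_{l+1}<\theta$. By \eqref{eq:move}, for $s\in R$,
\[
\|\pi_{l_n}(\cdot\mid s)-\pi_{k_n}(\cdot\mid s)\|_1\le\sum_{k\ge k_n}\sqrt{\eta_k\epsilon_k/\theta}\longrightarrow0.
\]
Pass to a subsequence on which $\pi_{l_n}\to\pi'$ and $\pi_{l_n+1}\to\pi''$. Then $\pi'=\bar\pi$ on $R$, so $R$ is a recurrent class of $\pi'$ with flow $\bar\mu$. Hence $R(\pi')=R$.

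By Proposition~\ref{prop:class}, $d_{l_n+1}$ has a positive limit on $R(\pi'')$. So \eqref{eq:move} gives $\pi''=\pi'$ on $R(\pi'')$. This set is therefore a recurrent class of $\pi'$ with gain $J_\infty$, and it must be $R$, with flow $\bar\mu$. It follows that $\mu_{l_n+1}\to\bar\mu$, contradicting $\min_Rd_{l_n+1}<\theta$.

Any $\bar s\in R$ now has $\liminf_kd_k(\bar s)>0$. By the last claim of Proposition~\ref{prop:class}, it belongs to the class of gain $J_\infty$ of every limit policy.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:pdl}}
\begin{proof}
We have $u_k=r^{\pi_{k+1}}-J_k+P^{\pi_{k+1}}V_k-V_k$. Combining this with the Bellman equation of $\pi_{k+1}$ gives
\[
V_{k+1}-V_k=u_k-\epsilon_k+P^{\pi_{k+1}}(V_{k+1}-V_k).
\]
Since $V_{k+1}-V_k$ vanishes at $\bar s$, we may replace $P^{\pi_{k+1}}$ by $T^{\pi_{k+1}}$ on $\cS\setminus\{\bar s\}$ and invert $I-T^{\pi_{k+1}}$. The inequality follows from $u_k\ge0$ and $\delta_s^{\pi_{k+1}}(s)\ge1$.
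\end{proof}

\subsection{Proof of Lemma~\ref{lem:mass}}
\begin{proof}
If the claim fails, then for some $s\ne\bar s$ and along a subsequence,
\begin{equation}\label{eq:contra}
\tfrac{\Delta'}2\ell_k(s)-V_k(s)\to+\infty.
\end{equation}
By \eqref{eq:bias}, $|V_k(s)|\le\ell_k(s)$, so $\ell_k(s)\to\infty$. Define probability distributions
\[
\nu_k(s',a)=\delta_s^{\pi_k}(s')\pi_k(a\mid s')/\ell_k(s)\quad(s'\ne\bar s),\qquad \nu_k(\bar s,a)=0.
\]
The stopped chain starts at $s$ and reaches $\bar s$ with probability one. Hence, for every state $s'$,
\[
\nu_k(s')-\sum_{s'',a}\nu_k(s'',a)P(s'\mid s'',a)=\frac{\mathbf 1[s'=s]-\mathbf 1[s'=\bar s]}{\ell_k(s)}\longrightarrow0.
\]
Pass to a further subsequence with $\nu_k\to\nu$ and $\pi_k\to\bar\pi$. Then $\nu$ is a stationary flow for $\bar\pi$ with $\nu(\bar s)=0$. Since $\bar s\in R(\bar\pi)$, it is a mixture of the flows of the other recurrent classes. So $J(\nu)\ge J_\infty+\Delta'$ by Proposition~\ref{prop:class}. Now \eqref{eq:bias} gives
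\[
V_k(s)/\ell_k(s)=\langle\nu_k,r\rangle-J_k\longrightarrow J(\nu)-J_\infty\ge\Delta',
\]
which contradicts \eqref{eq:contra}.
\end{proof}

\section{Omitted proofs in Section~\ref{sec:conv}}\label{app:conv}

We use the following observation twice.

\begin{lemma}\label{lem:limit}
Suppose $\tau_k\to\infty$, $u_k(s)\to0$, and $A_k(s,a)$ has a limit in $(-\infty,+\infty]$. Then this limit is at most $0$.
\end{lemma}
\begin{proof}
By \eqref{eq:npg} and $\lambda_n\le\eta_nu_n$,
\[
0\ge\log\pi_k(a\mid s)\ge\log\pi_0(a\mid s)+\sum_{n<k}\eta_n\big(A_n(s,a)-u_n(s)\big).
\]
A positive limit would send the right side to $+\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Suppose $J_\infty$ is not tied. Take $\bar s$ from Lemma~\ref{lem:anchor} and $C$ from Lemma~\ref{lem:mass}. Fix $s\ne\bar s$ and put $y_k=V_k(s)+C$, which is positive because $\ell_k(s)\ge1$. Lemmas~\ref{lem:pdl} and~\ref{lem:mass} give
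\[
y_k+u_k(s)\le(1+2\epsilon_k/\Delta')\,y_{k+1}.
\]
The products $q_k=\prod_{n<k}(1+2\epsilon_n/\Delta')\ge1$ increase to a finite limit, and
\[
q_ky_k+u_k(s)\le q_{k+1}y_{k+1}.
\]
Hence $V_k(s)$ has a limit in $(-\infty,+\infty]$, and $u_k(s)\to0$ if this limit is finite. At $\bar s$ we have $V_k(\bar s)=0$ and $u_k(\bar s)\le\epsilon_k/d_{k+1}(\bar s)\to0$.

Let $\cS_f\ni\bar s$ be the set of states where $V_k$ has a finite limit. For $s\in\cS_f$ and any action $a$, the advantage $A_k(s,a)$ has a limit in $(-\infty,+\infty]$. By Lemma~\ref{lem:limit}, the limit is at most $0$. It would be $+\infty$ if $a$ could lead outside $\cS_f$. So $\cS_f$ is closed under all actions, and $\cS_f=\cS$ because the MDP is communicating.

We have shown that $\lim_kA_k(s,a)\le0$ for all $s,a$. Applying \eqref{eq:flowadv} to an optimal cycle gives $J^\star-J_\infty\le0$.

Under Assumption~\ref{as:tie}, both alternatives of the theorem give $J_\infty=J^\star$. For $0<b<\Delta$, apply Proposition~\ref{prop:level} with $c=J^\star-\Delta$ and any $l$ such that $J_l-c\ge b$.
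\end{proof}

\subsection{Proof of Corollary~\ref{cor:perturb}}
\begin{proof}
Disjoint cycles have different state marginals, so almost surely no two have the same perturbed gain. Rescaling the rewards amounts to rescaling the step sizes, so Theorem~\ref{thm:main} applies to the perturbed MDP. Thus, in any decomposition of $\mu_k$ into cycles, the weight of the cycles that are optimal for the perturbed reward tends to $1$. A cycle that is suboptimal for $r$ has perturbed gain at most $J^\star-\Delta+\varepsilon<J^\star$, so it is not among them. Hence $\langle\mu_k,r\rangle\to J^\star$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:small}}
\begin{proof}
Let $\kappa=\log(1/\pi_{\min})$, $\mu_{\min}=\min_{s,a}\mu_0(s,a)>0$, and $\Lambda_k=\frac18\sum_{n<k}\eta_n^2\sigma_n^2$. Hoeffding's lemma gives $\lambda_n(s)\le\eta_n^2\sigma_n^2/8$. Apply Lemma~\ref{lem:identity} with $l=0$ to an optimal cycle. Since $J_n$ is increasing, we get the usual regret bound
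\begin{equation}\label{eq:regret}
\tau_k(J^\star-J_k)\le\kappa+\Lambda_k.
\end{equation}
Applied instead to $\mu_0$, the lemma gives $\langle\mu_0,\log(1/\pi_k)\rangle\le\kappa+\tau_k+\Lambda_k$. All terms on the left are nonnegative, so
\begin{equation}\label{eq:floor}
\pi_k(a\mid s)\ge\exp\big(-(\kappa+\tau_k+\Lambda_k)/\mu_{\min}\big)\qquad\text{for all }s,a.
\end{equation}
Also, $\pi\mapsto A^\pi$ is continuous on $\Pi_+$, and hence bounded on each compact set $\Pi_\alpha=\{\pi:\pi(a\mid s)\ge\alpha\text{ for all }s,a\}$ with $\alpha>0$.

(a) Put $\theta=2(\kappa+1)/\Delta$ and $\alpha=\exp(-(\kappa+\theta+1)/\mu_{\min})$. Let $\bar\sigma>0$ bound $2\|A^\pi\|_\infty$ on $\Pi_\alpha$, and set
\[
\bar\eta=\min\Big\{1,\frac{8}{\bar\sigma^2(\theta+1)}\Big\}.
\]
For $\eta\le\bar\eta$, let $l=\lceil\theta/\eta\rceil$, so that $\theta\le l\eta\le\theta+1$. Suppose $k\le l$ and $\pi_0,\dots,\pi_{k-1}\in\Pi_\alpha$. Then $\Lambda_k\le(\theta+1)\eta\bar\sigma^2/8\le1$. If moreover $k<l$, then $\tau_k<\theta$, and \eqref{eq:floor} gives $\pi_k\in\Pi_\alpha$. By induction $\Lambda_l\le1$, and \eqref{eq:regret} yields $J^\star-J_l\le\Delta/2$.

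Proposition~\ref{prop:level} now gives $J^\star-J_k\le e^{-\eta\Delta(k-l)/2}$ for $k\ge l$. This bound is trivial for $k<l$. Finally, $e^{\eta\Delta l/2}\le e^{\kappa+3/2}\le5/\pi_{\min}$.

(b) Here $\Lambda_k\le\frac18\sum_{n<k}\eta_n/\sqrt{1+\tau_n}\le\tau_k/8$. If $\tau_k$ were bounded, \eqref{eq:floor} would keep the iterates in some $\Pi_\alpha$. Then $\sigma_k$ would be bounded and $\eta_k$ bounded away from zero, a contradiction. So $\tau_k\to\infty$. It follows that $\Lambda_k/\tau_k\to0$, and \eqref{eq:regret} gives $J_k\to J^\star$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:multi}}
\begin{proof}
Write $J_k$ for the vector $J^{\pi_k}$. On each $\cR_i$, it increases to the optimal gain $J_i^\star$ of that class, by Theorem~\ref{thm:main} or~\ref{thm:small}.

On $\cT$, put $A_k(s,a)=PJ_k(s,a)-J_k(s)$ and define $u_k$ as before. Since $P^{\pi_k}J_k=J_k$, this $A_k$ has mean zero under $\pi_k$. Hence $0\le\lambda_k\le\eta_ku_k$ and Lemma~\ref{lem:limit} remain valid. On $\cT$,
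\[
J_{k+1}-J_k=u_k+P^{\pi_{k+1}}(J_{k+1}-J_k)\ge u_k+T^{\pi_{k+1}}(J_{k+1}-J_k),
\]
where $T^\pi$ now denotes the restriction of $P^\pi$ to $\cT$. Thus $J_{k+1}-J_k\ge(I-T^{\pi_{k+1}})^{-1}u_k\ge u_k\ge0$. So $J_k$ converges to a vector $J_\infty$, and $u_k\to0$ on $\cT$.

Lemma~\ref{lem:limit} gives $PJ_\infty(s,a)\le J_\infty(s)$ on $\cT$, and equality holds on each $\cR_i$. For any $\pi\in\Pi_+$, iterating this inequality gives
\[
J_\infty(s)\ge\lim_{n\to\infty}\big((P^\pi)^nJ_\infty\big)(s)=\sum_i\mathrm{Prob}_\pi(\text{reach }\cR_i\mid s)\,J_i^\star\ge J^\pi(s).
\]
Conversely, $J_\infty(s)\le\sup_{\pi\in\Pi_+}J^\pi(s)$ because every $\pi_k$ is positive.
\end{proof}

\section{Omitted proofs in Section~\ref{sec:counter}}\label{app:counter}

We first work with $\eta=1$ and arbitrary real rewards, and rescale at the end. Throughout, $e$ is Euler's number and $i=\sqrt{-1}$.

\subsection{The MDP and its rescaled dynamics}

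The states are $x_j,y_j$ for $j\in\mathbb Z_N$, and $s^\star$. The parameters are integers $N,M$, probabilities $\beta,\gamma\in(0,1)$, a reward $\vartheta>0$, and costs $K_s$. Each action in the table is present in the stated number of identical copies. The last column is explained below.

\begin{center}
\small
\begin{tabular}{llllll}
\toprule
State & Action & Next state & Reward & Copies & Weight\\
\midrule
$x_j$ & stay & $x_j$ & $0$ & $M^3$ & $1$\\
& loop & $y_j$ & $-1$ & $M^2$ & $te^{tv_j}$\\
& right & $x_{j+1}$ & $-2$ & $M$ & $t^2e^{\nabla^+W_j}$\\
& left & $x_{j-1}$ w.p.\ $\gamma$, else $x_j$ & $-2$ & $M$ & $t^2e^{\gamma\nabla^-W_j}$\\
& enter & $s^\star$ & $\vartheta-3$ & $1$ & $t^3\xi e^{-W_j}$\\
& kick & $x_j$ & $-K_{x_j}$ & $1$ & $t^2\chi_{x_j}$\\
\midrule
$y_j$ & back & $x_j$ & $0$ & $M^3$ & $1$\\
& left & $x_{j-1}$ w.p.\ $\beta$, else $x_j$ & $-1$ & $M^2$ & $te^{\beta\nabla^-W_j}$\\
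& kick & $y_j$ & $-K_{y_j}$ & $1$ & $t^2e^{tv_j}\chi_{y_j}$\\
\midrule
$s^\star$ & stay & $s^\star$ & $\vartheta$ & $M^3$ & $\xi$\\
& exit $j\in\{0,1\}$ & $x_j$ & $0$ & $M^3$ each & $e^{W_j}$\\
& kick & $s^\star$ & $\vartheta-K_{s^\star}$ & $1$ & $t^2\xi\chi_{s^\star}$\\
\bottomrule
\end{tabular}
\end{center}

This MDP is communicating, and $J^\star\ge\vartheta>0$. We will choose the parameters so that $J_k\to0$. The kicks are very costly, and their only purpose is to steer the first iteration.

Normalize the biases by $\sum_jV_k(x_j)=0$, and let $U_k=V_0+\dots+V_{k-1}$. From the uniform policy, \eqref{eq:npg} gives
\[
\pi_k(a\mid s)\propto\exp\big(kr(s,a)+PU_k(s,a)\big).
\]
At iteration $k\ge1$, define
\[
t=\frac{e^{-k}}M,\qquad \chi_s=\frac{e^{-k(K_s-2)}}M,\qquad \chi'_s=K_s\chi_s,\qquad p_k=(t,\chi,\chi').
\]
Encode $U_k$ by $X_k=(W,v,\xi)$, where $\sum_jW_j=0$ and
\begin{equation}\label{eq:coords}
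U_k(x_j)=W_j,\qquad U_k(y_j)=W_j+tv_j,\qquad U_k(s^\star)=\log\xi-k\vartheta.
\end{equation}
Write $\nabla^\pm W_j=W_{j\pm1}-W_j$. At each state, the total probability that $\pi_k$ gives to the copies of an action is then proportional to the weight in the table.

Write the gain and bias of $\pi_k$ as
\[
J=-t+t^2G,\qquad V_k(x_j)=H_j,\qquad V_k(y_j)=H_j+tY_j,\qquad V_k(s^\star)=Z,
\]
with $\sum_jH_j=0$. The Bellman equation says that the weighted sum of advantages vanishes at each state. Dividing it by $t$ at $y_j$ and by $t^2$ at $x_j$, we obtain
\begin{align}
0={}&1-tG-Y_j+e^{\beta\nabla^-W_j}\big(\beta\nabla^-H_j-1-J-tY_j\big)-te^{tv_j}\big(\chi'_{y_j}+\chi_{y_j}J\big),\label{eq:by}\\
0={}&-G-\frac{e^{tv_j}-1}{t}+e^{tv_j}(1-tG+Y_j)+e^{\nabla^+W_j}\big(\nabla^+H_j-2-J\big)\notag\\
&+e^{\gamma\nabla^-W_j}\big(\gamma\nabla^-H_j-2-J\big)+t\xi e^{-W_j}(\vartheta-3-J+Z-H_j)-\chi'_{x_j}-\chi_{x_j}J,\label{eq:bx}\\
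0={}&\xi(\vartheta-J)+\sum_{j=0}^1e^{W_j}(H_j-Z-J)+t^2\xi\big(\chi_{s^\star}(\vartheta-J)-\chi'_{s^\star}\big).\label{eq:bz}
\end{align}

Now regard $X=(W,v,\xi)$ and $p=(t,\chi,\chi')$ as free real variables, subject to $\sum_jW_j=0$. With $J=-t+t^2G$, equations \eqref{eq:by}--\eqref{eq:bz} form a square linear system in $(H,Y,Z,G)$. Its coefficients are smooth in $(X,p)$, also at $t=0$. At $p=0$ it reads
\begin{align}
Y_j&=1+e^{\beta\nabla^-W_j}(\beta\nabla^-H_j-1),\label{eq:ly}\\
G&=1+Y_j-v_j+e^{\nabla^+W_j}(\nabla^+H_j-2)+e^{\gamma\nabla^-W_j}(\gamma\nabla^-H_j-2),\label{eq:lx}\\
Z&=\frac{\xi\vartheta+e^{W_0}H_0+e^{W_1}H_1}{e^{W_0}+e^{W_1}}.\label{eq:lz}
\end{align}
This system is nonsingular. Indeed, after eliminating $Y$, its homogeneous part is $G=a_j\nabla^+H_j+b_j\nabla^-H_j$ with $a_j,b_j>0$. Evaluating at a maximum and a minimum of $H$ gives $G=0$. The maximum then propagates around the ring, so $H=0$, and hence $Y=0$ and $Z=0$.

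Thus $(H,Y,Z,G)$ is a smooth function of $(X,p)$ near $\{p=0\}$. Since $U_{k+1}=U_k+V_k$ and $t$ is divided by $e$ at each iteration, NPG takes the form $X_{k+1}=F(X_k,p_k)$ there, with
\begin{equation}\label{eq:map}
F(X,p)=\big(W+H,\;e\,(v+Y),\;\xi e^{\vartheta+Z}\big).
\end{equation}
The map $F$ depends on $N,\beta,\gamma,\vartheta$, but not on $M$ or $K$.

\subsection{A periodic orbit of the limiting dynamics}

\begin{lemma}\label{lem:wave}
There are $N$ and $\beta,\gamma\in(0,1)$ such that $F(\cdot,0)$ has a $4$-periodic orbit $(\bar X_k)$ on which $\xi=0$ and $W_1-W_0$ is not constant. The orbit does not depend on $\vartheta$.
\end{lemma}

\begin{proof}
Let $\cW$ be the space of real arrays $(W_{k,j})$, indexed by $k\in\mathbb Z_4$ and $j\in\mathbb Z_N$, with $\sum_jW_{k,j}=0$ for each $k$. Given $W\in\cW$, put $H_{k,j}=W_{k+1,j}-W_{k,j}$ and define $Y$ by \eqref{eq:ly}. Since $e^4\ne1$, the recursion $v_{k+1,j}=e(v_{k,j}+Y_{k,j})$ has a unique $4$-periodic solution $v$. Let $E(W;\beta,\gamma)\in\cW$ be the right side of \eqref{eq:lx} minus its average over $j$. Each zero of $E$ gives a $4$-periodic orbit of $F(\cdot,0)$ with $\xi=0$. The map $E$ is smooth, and $E(0;\beta,\gamma)=0$.

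\emph{Linearization.} Let $L_{\beta,\gamma}$ be the derivative of $E$ at $W=0$. The complexification of $\cW$ has the basis $z^k\omega^j$, where $z^4=1$, $\omega^N=1$, and $\omega\ne1$. On this mode, the first-order variations of $H$, $Y$, and $v$ are the mode multiplied by
\[
z-1,\qquad \hat Y=\beta(\omega^{-1}-1)(z-2),\qquad \frac{e\,\hat Y}{z-e},
\]
respectively. The last two terms of \eqref{eq:lx} contribute $(\omega-1)(z-3)$ and $\gamma(\omega^{-1}-1)(z-3)$. Adding up, $L_{\beta,\gamma}$ multiplies the mode by
\[
(z-3)(1-\omega^{-1})\big(\omega-\gamma-\beta\,m(z)\big),\qquad m(z)=\frac{(z-2)(z-2e)}{(z-3)(z-e)}.
\]
The numbers $m(1)$ and $m(-1)$ are real and positive, whereas
\[
m(i)=\frac{7(2e^2+1)+e+i\,(7e-2e^2-1)}{10(e^2+1)}
\]
has positive real and imaginary parts, because $7e>19>16>2e^2+1$.

Let $\omega_0=e^{2\pi i/N}$, and define real numbers $\beta_0,\gamma_0$ by $\omega_0=\gamma_0+\beta_0m(i)$. That is,
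\[
\beta_0=\frac{\sin(2\pi/N)}{\operatorname{Im}m(i)},\qquad\gamma_0=\cos(2\pi/N)-\beta_0\operatorname{Re}m(i).
\]
Fix $N$ so large that both lie in $(0,1)$. For $z=\pm1$, the number $\gamma_0+\beta_0m(z)$ is real and positive, so it differs from every root of unity $\omega\ne1$. Hence the multiplier of $L_{\beta_0,\gamma_0}$ vanishes only at $(z,\omega)=(i,\omega_0)$ and $(-i,\bar\omega_0)$. Write $\cW=\cW_0\oplus\cW_1$, where $\cW_0$ is the real plane given by these two modes and $\cW_1$ is given by the others. Then $L_{\beta_0,\gamma_0}$ is invertible on $\cW_1$.

\emph{Nonlinear solution.} Let $\phi_{k,j}=\operatorname{Re}(i^k\omega_0^j)$. For $\psi\in\cW_1$, the map
\[
\Psi(\varepsilon,\psi,\beta,\gamma)=\varepsilon^{-1}E\big(\varepsilon(\phi+\psi);\beta,\gamma\big)
\]
extends smoothly to $\varepsilon=0$, with value $L_{\beta,\gamma}(\phi+\psi)$. It vanishes at $(0,0,\beta_0,\gamma_0)$. Its derivative in $(\psi,\beta,\gamma)$ at that point is
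\[
(\dot\psi,\dot\beta,\dot\gamma)\mapsto L_{\beta_0,\gamma_0}\dot\psi-\operatorname{Re}\Big[(i-3)(1-\omega_0^{-1})\big(\dot\gamma+\dot\beta\,m(i)\big)\,i^k\omega_0^j\Big].
\]
Since $m(i)$ is not real, the second term maps $\real^2$ bijectively onto $\cW_0$. So the derivative is an isomorphism onto $\cW$. By the implicit function theorem, $\Psi$ has a zero for each small $\varepsilon>0$, with $\psi=O(\varepsilon)$ and $\beta,\gamma\in(0,1)$. For the corresponding orbit,
\[
W_{k,1}-W_{k,0}=\varepsilon\operatorname{Re}\big(i^k(\omega_0-1)\big)+O(\varepsilon^2),
\]
which is not constant in $k$ when $\varepsilon$ is small.
\end{proof}

\subsection{Orbits that approach a periodic orbit}

The next lemma is a form of the stable manifold theorem with a decaying forcing term. For a sequence $p=(p_k)_{k\ge1}$, write $\|p\|_\rho=\sup_k\rho^{-k}|p_k|$.

\begin{lemma}\label{lem:stable}
Let $(\bar X_k)$ be a $4$-periodic orbit of $F(\cdot,0)$, where $F$ is $C^1$ near the points $(\bar X_k,0)$. Put $L_k=\partial_XF(\bar X_k,0)$ and $\Phi=L_4L_3L_2L_1$. Let $Q$ be the spectral projection of $\Phi$ for the eigenvalues of modulus less than $1$, and let $\rho\in(0,1)$ be such that $\rho^4$ exceeds these moduli.

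Then, for all $b\in\operatorname{range}Q$ and all $p$ with $|b|$ and $\|p\|_\rho$ small enough, there is a sequence satisfying
\[
X_{k+1}=F(X_k,p_k),\qquad Q(X_1-\bar X_1)=b,\qquad\|X-\bar X\|_\rho<\infty,
\]
and it depends continuously on $(b,p)$.
\end{lemma}

\begin{proof}
Put $D=X-\bar X$. On the Banach spaces of sequences with norm $\|\cdot\|_\rho$, consider
\[
(D,p)\mapsto\Big(\big(\bar X_{k+1}+D_{k+1}-F(\bar X_k+D_k,p_k)\big)_{k\ge1},\;QD_1\Big).
\]
This map vanishes at the origin. It is $C^1$ near the origin because the derivative of $F$ is uniformly continuous near the orbit. By the implicit function theorem, it suffices to show that the linear problem
\[
D_{k+1}=L_kD_k+f_k,\qquad QD_1=b
\]
has a unique solution of finite norm whenever $\|f\|_\rho<\infty$.

The subsequence $\tilde D_n=D_{4n+1}$ determines $D$. It satisfies $\tilde D_{n+1}=\Phi\tilde D_n+\tilde f_n$ with $\tilde f_n=O(\rho^{4n})$. On the range of $I-Q$, the matrix $\Phi$ is invertible and its negative powers grow at most polynomially. Therefore
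\[
\tilde D_n=\Phi^nb+\sum_{l=0}^{n-1}\Phi^{n-1-l}Q\tilde f_l-\sum_{l\ge n}\Phi^{n-1-l}(I-Q)\tilde f_l
\]
is a solution of size $O(\rho^{4n})$. The difference of two such solutions lies in the range of $I-Q$ and satisfies $\tilde D_0=\Phi^{-n}\tilde D_n\to0$, so it vanishes.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:counter}}
\begin{proof}
Fix $N,\beta,\gamma$ and the orbit $(\bar X_k)$ from Lemma~\ref{lem:wave}.

\emph{Choice of $\vartheta$.} Let $\bar W^k$ and $\bar Z_k$ be the values of $W$ and $Z$ on the orbit, and let $h(W)=\log(e^{W_0}+e^{W_1})$. By \eqref{eq:lz} with $\xi=0$ and the convexity of $h$,
\[
\bar Z_k=\langle\nabla h(\bar W^k),\bar W^{k+1}-\bar W^k\rangle\le h(\bar W^{k+1})-h(\bar W^k).
\]
The inequality is strict whenever $W_1-W_0$ changes. So $\sum_{k=1}^4\bar Z_k<0$, and we set $\vartheta=-\frac18\sum_{k=1}^4\bar Z_k>0$.

At $p=0$, the first two components of \eqref{eq:map} do not depend on $\xi$. At $\xi=0$, the third has zero derivative in $(W,v)$. Hence $\Phi$ is block diagonal, and its $\xi$ block is
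\[
\exp\Big(4\vartheta+\sum_{k=1}^4\bar Z_k\Big)=e^{-4\vartheta}<1.
\]
Thus the $\xi$ axis lies in the range of $Q$, and $Q$ preserves the $\xi$ coordinate.

\emph{Choice of $M$.} Fix $\rho\in(1/e,1)$ as in Lemma~\ref{lem:stable}, and fix $b=(0,0,\xi_1)$ with $\xi_1>0$ small. The sequence $p^\circ_k=(e^{-k}/M,0,0)$ has $\|p^\circ\|_\rho\le1/M$. Fix $M$ so large that Lemma~\ref{lem:stable} applies to $b$ and to all $p$ near $p^\circ$.

The actual sequence $p(K)$ is continuous in $K\in[4,\infty)^{\cS}$ for the norm $\|\cdot\|_\rho$, and it tends to $p^\circ$ as $\min_sK_s\to\infty$. So, for $\min_sK_s$ large, the lemma gives an orbit $X_k(K)$ driven by $p(K)$, whose first point has $\xi$ coordinate $\xi_1>0$. Let $\mathcal U(K)\in\real^{\cS}$ be the vector encoded by $X_1(K)$ through \eqref{eq:coords} with $k=1$. Then $\mathcal U$ is continuous, and it has a finite limit $U^\circ$ as $\min_sK_s\to\infty$.

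\emph{Choice of $K$.} We need the bias $V_0=U_1$ of the uniform policy to equal $\mathcal U(K)$. Given a number $c$ and a vector $U$, the uniform policy has gain $-c$ and bias $U$ exactly when
\[
\sum_{a\in\cA_s}\big(r(s,a)+c+PU(s,a)-U(s)\big)=0\qquad\text{for all }s.
\]
The only cost in the equation for $s$ is $K_s$, and it has coefficient $-1$. The equations are therefore equivalent to $K=\mathcal K_c(U)$, where $\mathcal K_c(U)_s$ is $|\cA_s|\,c$ plus an affine function of $U$ that does not depend on $c$.

Let $\mathcal B$ be the closed unit ball around $U^\circ$ in the subspace $\sum_jU(x_j)=0$. As $c\to\infty$, we have $\min_s\mathcal K_c(U)_s\to\infty$ uniformly on $\mathcal B$. So, for large $c$, the continuous map $\mathcal U\circ\mathcal K_c$ sends $\mathcal B$ into itself. By Brouwer's theorem it has a fixed point $U$. We set $K=\mathcal K_c(U)$.

For this MDP, NPG from the uniform policy has $U_1=U=\mathcal U(K)$. By uniqueness in the Bellman equation, it follows the orbit $X_k(K)$ for all $k\ge1$. This orbit approaches the periodic orbit, and $p_k\to0$, so $G$ stays bounded. Hence
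\[
J_k=-t+t^2G\longrightarrow0<\vartheta\le J^\star.
\]

\emph{Rescaling.} If all rewards are divided by $\eta$, then step size $\eta$ produces the same policies. Next, replace each action by a path of $n$ transitions through $n-1$ new states with one action each. Split the reward equally along the path, and let the last transition use the original transition probabilities. The MDP remains communicating, and every gain is divided by $n$. The biases and advantages at the original states are unchanged, so the iterates are unchanged as well. For large $n$, all rewards lie in $[-\frac12,\frac12]$. Adding $\frac12$ to each of them completes the proof.
\end{proof}

If a common action set is wanted, replicate all the actions of each state equally often. This changes neither the behavior of the uniform policy nor that of the iterates.

\subsection{Proof of Corollary~\ref{cor:norate}}
\begin{proof}
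Let $2c=J^\star-J_\infty>0$ for the reward in Theorem~\ref{thm:counter}. Then $J^\star-J_k\ge2c$ for all $k$. For fixed $k$, both $J^\star$ and $J_k$ are continuous functions of the reward, and the rewards satisfying Assumption~\ref{as:tie} are dense. So one of them has $J^\star-J_k\ge c$.
\end{proof}

\end{document}
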